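# The next order of critical statistics: a limit on the Kravtsov–Tsvelik formula for the Calogero–Sutherland gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the Kravtsov–Tsvelik formula describes the Calogero–Sutherland gas on a ring at low temperature, the homogeneous model for the levels of the generalized GOE. The small parameter $h$ is the leading slope of the number variance. For every Dyson index $\beta>0$, with the large $N$ limit taken first, we determine the smoothed two-level function at distances $r\gtrsim 1/h$ up to an error $h^{4-\varepsilon}$. For $\beta=1$ it differs from the Kravtsov–Tsvelik formula at order $h^3$. At distances $h^{-1-\eta}$ with $0<\eta<1/2$, where that formula is exponentially small, there is a tail $h/(\pi^2r^2)$. In the same range the smoothed number variance contains the term $-(2h/\pi^2)\log L$, although the absence of a logarithm had been proposed as a signature of this model. For $\beta=1$ and every $h$ we also compute the large $N$ limit of the slope of the two-level function at the origin. It too departs from the formula at order $h^3$.

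## 1. Introduction

Critical statistics combines level repulsion at short distances with a linear number variance at long distances. It has been modelled by power-law banded matrices [1], and by the ensemble of Moshe, Neuberger and Shapiro [2], whose levels are free fermions at finite temperature in the unitary case. García-García and Verbaarschot [3] showed that the levels of the orthogonal version are the particles of a thermal Calogero–Sutherland (C-S) gas in a harmonic well.

No closed expression is known for the correlations of this gas. The analysis in [3] therefore uses a conjecture of Kravtsov and Tsvelik [4] for the homogeneous gas at low temperature:

$$
R^{\rm KT}(r)=1-\mathcal K(r)^2-\mathcal K'(r)\int_r^\infty \mathcal K,\qquad
\mathcal K(r)=\frac{T\sin\pi r}{\sinh \pi Tr},\qquad T=\frac{\pi h}{2}. \tag{1}
$$

In [3] this formula is checked against conformal field theory and against the susceptibility. It implies exponentially decaying correlations and a linear number variance with no subleading logarithm. The latter property is then used as a diagnostic for the spectra of quantum chaotic systems.

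Both checks concern the leading order in $h$, and we know of no earlier determination of the next order. The closest work is by Sen and Bhaduri [5], who used collective field theory to obtain the sound dispersion to second order and a phonon free energy (see also [6]). Expansions of the structure factor at zero temperature are in [7], and the opposite, almost Poissonian regime of critical ensembles is treated in [8]. For classical fluids, correlations are known to follow the tail of a long-range potential under clustering hypotheses [9]. This gives a reason to doubt exponential decay in a gas with inverse-square forces.

In this paper we compute the next order and prove an error bound that is uniform in the number of particles. The error of (1) at distances of order $1/h$ turns out to be exactly of order $h^3$. It has an inverse-square tail, so no readjustment of $T$ can remove it. We work throughout with the gas on a ring. As in [3], this gas is regarded as the model for the bulk of the matrix ensemble; we do not prove that identification.

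The proof has two parts. An exact formula for the evolution of a density mode shows that, apart from a possible slow component, the mode oscillates at a single frequency. The formula is a quantum analogue of Gérard's solution of the Benjamin–Ono equation [10], with a Lax operator of the kind used in [11]. We then show that these oscillations account for the exact thermal energy so accurately that almost nothing is left for the slow component.

The model is defined in section 2. The form factor and its consequences are given in section 3 and derived in section 4. Level repulsion is treated in section 5, and section 6 contains concluding remarks.

## 2. Definition of the Model

Let $\theta=\beta/2>0$, $z_j=e^{ix_j}$, $A_j=z_j\partial/\partial z_j$ and $\Delta=\prod_{i<j}(z_i-z_j)$. With the ground state factored out, the C-S Hamiltonian acts on symmetric functions with weight $|\Delta|^{2\theta}$ as

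$$
H=\sum_jA_j^\dagger A_j,\qquad A_j^\dagger=A_j+\theta\sum_{i\ne j}\kappa_{ji},\qquad \kappa_{ji}=\frac{z_j+z_i}{z_j-z_i}.
$$

Its eigenfunctions are the Jack Laurent polynomials. They are labelled by integers $\lambda_1\ge\dots\ge\lambda_N$ and have energies [12]

$$
E_\lambda=\sum_i\lambda_i^2+\theta\sum_{i<j}(\lambda_i-\lambda_j). \tag{2}
$$

Brackets denote the Gibbs average with weight $e^{-\tau H}$, where

$$
\tau=\frac b{N^2},\qquad b=\frac2{\theta^2h}.
$$

The operators used below grow at most polynomially on the Jack basis, so thermal sums converge absolutely.

The levels $Nx_j/2\pi$ have unit mean spacing. We write $R_N(r)$ for their two-level function and $\Sigma_N^2(L)$ for the variance of their number in an arc of length $L$. With $p_k=\sum_jz_j^k$ and the form factor $S_N(k)=\langle|p_k|^2\rangle/N$, we have for $0<r,L<N$

$$
R_N(r)-1=\frac1N\sum_{k\ne0}S_N(k)e^{2\pi ikr/N},\qquad
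\Sigma_N^2(L)=\frac1N\sum_{k\ne0}S_N(k)\frac{1-\cos(2\pi kL/N)}{2\pi^2(k/N)^2}, \tag{3}
$$

the first identity in the sense of distributions.

### 2.1 Thermodynamics

Define $\Lambda(E)>0$ by $e^{\theta\Lambda}(1-e^{-\Lambda})=e^{-E}$, and let $n=-\Lambda'$. Sutherland's free energy [12] is

$$
f=\lim_{N\to\infty}\frac1N\log{\rm Tr}\,e^{-\tau H}
=\frac{b\theta^2}{12}+\min_\mu\Big\{\int_{\mathbb R}\Lambda\big(b(p^2-\mu)\big)\,dp-b\mu\Big\}. \tag{4}
$$

On the ring this is a counting statement. The rapidities $\ell_i=\lambda_i+\theta(N+1-2i)/2$ have spacings in $\theta+\mathbb Z_{\ge0}$, and $E_\lambda=\sum\ell_i^2-\theta^2N(N^2-1)/12$. A cell of length $l$ holds $m$ rapidities in $\binom{l+(1-\theta)m+O(1)}{m}$ ways. Cut the axis into cells of length a small multiple of $N$, discard the Gaussian tails and keep the largest term. Stirling's formula gives a concave entropy whose Legendre transform is $\Lambda$, and (4) follows.

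The difference $\Lambda(E)-\max(-E,0)/\theta$ decays exponentially in both directions. The region between the two graphs is the image of $\{a,a'>0,\ e^{-a}+e^{-a'}>1\}$ under $(a,a')\mapsto(a'-\theta a,a)$. Hence the zeroth and first moments of the difference are $\pi^2/6$ and $(1-\theta)\zeta(3)$. Expanding (4) about $p=\pm\sqrt\mu$ gives $\mu=\theta^2/4+O(b^{-2})$ and the known Sommerfeld expansion [13]

$$
f=\frac{\pi^2}{3\theta b}-\frac{4(1-\theta)\zeta(3)}{\theta^3b^2}+O(b^{-3}). \tag{5}
$$

It can be differentiated termwise in $b$ and $\theta$. The logarithm of the fugacity is $b\mu=(1+O(h^2))/2h$, so our $h$ agrees with that of [3] to relative order $h^2$.

By (2), the logarithm of the partition function is convex in $b$ and in $\theta$, so its derivatives converge to those of $f$. Put

$$
\Omega(t)=\theta t+(1-\theta)t^2,\qquad \delta=h^{1-\varepsilon},
$$

with $0<\varepsilon<1/2$ fixed. Comparing $-\partial_bf$ with the expansion of a Bose integral, we obtain

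$$
\lim_{N\to\infty}\frac{\langle H\rangle}{N^3}=2\int_0^\delta\frac{\Omega(t)\,dt}{e^{b\Omega(t)}-1}+O(h^4). \tag{6}
$$

## 3. Critical form factor and density-density correlations

**Theorem 1.** *Fix $\beta>0$ and $0<\varepsilon<1/2$. There is a constant $C$ such that, for all sufficiently small $h$,*

$$
\limsup_{N\to\infty}\frac1N\sum_{1\le k\le h^{1-\varepsilon}N}\big|S_N(k)-S_*(k/N)\big|\le Ch^{4-5\varepsilon},\qquad
S_*(t)=\frac{t^2}{\Omega(t)}\coth\frac{b\,\Omega(t)}2 .
$$

The form factor is of order $h$ for $t$ of order $h$, so the relative accuracy is almost $h^2$. With $u=|t|/\theta h$,

$$
S_*=hu\coth u-(1-\theta)h^2\Big(u^2\coth u+\frac{u^3}{\sinh^2u}\Big)+O\big(t^2(|t|+h)\big). \tag{7}
$$

The first term is analytic in $t$. The second has a cusp $-2(1-\theta)h|t|/\theta$ at the origin. Expanding in powers of $e^{-2u}$, we find that the Fourier transform of these two terms at $r>0$ is

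$$
R_*(r)=-\frac{T^2}{\beta\sinh^2\pi Tr}+\theta(1-\theta)h^3\,\Phi(Tr),\qquad
\Phi(y)=-\sum_{m\ge1}{\rm Re}\,\frac{4m+iy}{(m+iy)^4}, \tag{8}
$$

where $T=\pi\theta h$. Here $\Phi(0)=-4\zeta(3)$, and $\Phi(y)\sim y^{-2}$ as $y\to\infty$.

**Corollary 2.** *Fix $\beta>0$ and $\phi\in C_c^\infty(0,\infty)$.*

*(a) For every $\varepsilon>0$, all small $h$ and all $L\ge1/h$,*

$$
\limsup_{N\to\infty}\Big|\int\phi(y)\big[R_N(Ly)-1-R_*(Ly)\big]dy\Big|\le Ch^{4-\varepsilon}.
$$

*(b) If $\int\phi=0$ and $L=h^{-1-\eta}$ with $0<\eta<1/2$, then as $h\to0$*

$$
\limsup_{N\to\infty}\Big|\int\phi(y)\Big[\Sigma_N^2(Ly)-hLy+\frac{2(2-\beta)}{\pi^2\beta}\,h\log(Ly)\Big]dy\Big|=o(h).
$$

The condition $\int\phi=0$ only removes the additive constant from the number variance.

*Proof.* Integrate (3) against $\phi$. The coefficient of $S_N(k)/N$ becomes a Schwartz function of $kL/N$ in (a), and $L^2$ times such a function in (b). Lemma 3 below gives $\sum_{k\le j}S_N(k)\le Cj^2/N$ for $j\ge\delta N$. Since $\delta L\ge h^{-\varepsilon}$, the modes $k>\delta N$ contribute less than any power of $h$. For the other modes we use Theorem 1 and (7). Renaming $\varepsilon$ proves (a).

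In (b) the same steps leave an error $L^2h^{4-5\varepsilon}$, which is $o(h)$ for small $\varepsilon$. The Fourier transform of $(u\coth u-1)/u^2$ decays exponentially, so the first term of (7) gives $hLy$ up to a negligible error. The bracket in the second term is $2u+O(u^3)$. Its linear part gives the logarithm, and the rest gives $O(h/(hL)^2)$. ∎

We now compare with (1) at $\beta=1$. Two integrations by parts give $R^{\rm KT}-1=-T^2/\sinh^2\pi Tr+O(h^4)$ for $r\gtrsim1/h$. Therefore, after smoothing,

$$
R_N(r)-R^{\rm KT}(r)=\tfrac14h^3\,\Phi(Tr)+O(h^{4-\varepsilon}). \tag{9}
$$

At $r\asymp h^{-1-\eta}$ with $0<\eta<1/2$, the smoothed connected correlation is asymptotic to $h/(\pi^2r^2)$. Consider any approximation that decays exponentially on the scale $1/h$, such as (1) with an arbitrary $T\asymp h$. It is smaller than every power of $h$ in this range, so it misses the whole correlation.

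For general $\beta\neq2$ the tail is $(2-\beta)h/(\pi^2\beta r^2)$. This equals $-h^2$ times the ratio of the pair potential to the temperature, as the classical picture [9] suggests.

## 4. Derivation of the form factor

Throughout this section $K=\lfloor\delta N\rfloor$, and $N$ is large depending on $h$. Implied constants depend only on $\theta$ and $\varepsilon$. We set

$$
\omega_k=N^2\Omega(k/N),\qquad y_k=\tau\omega_k/2 .
$$

For $1\le k\le K$ we have $\omega_k\asymp Nk$ and $y_k\lesssim h^{-\varepsilon}$. By (6), $\langle H\rangle\lesssim NK^2$.

### 4.1 Density fluctuations

A *field* is a vector $u=(u_j)_{j\le N}$ of Laurent polynomials that is permuted along with the particles. An example is $z^n=(z_j^n)$. Define

$$
{\rm av}\,u=\frac1N\sum_ju_j,\qquad c(u)=\sum_ju_jA_j,\qquad {\rm div}\,u=\sum_jA_j^\dagger u_j .
$$

Here ${\rm div}\,u$ is a function, and $c(u)[F]$ will denote the derivative of a function $F$. We have

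$$
c(u)^\dagger=c(\bar u)+{\rm div}\,\bar u,\qquad {\rm div}\,\bar u=-\overline{{\rm div}\,u},\qquad {\rm div}(Fu)=F\,{\rm div}\,u+c(u)[F]
$$

for symmetric $F$. Symmetrizing over pairs of particles gives, for $n\ge1$,

$$
{\rm div}\,z^n=\frac{\omega_n}np_n+\theta\sum_{l=1}^{n-1}p_lp_{n-l}. \tag{10}
$$

**Lemma 3.** *Let $g^{(k)}=\sum_{m=1}^kp_mz^{-m}$. For every $k\ge1$,*

$$
\langle{\rm av}|g^{(k)}|^2\rangle+\sum_{m\le k}\langle|p_m|^2\rangle\lesssim k^2+K^2 .
$$

*Proof.* Write $g=g^{(k)}$, and call the two terms $\gamma^2$ and $\Gamma$. From (10),

$$
2\,{\rm Re}\,{\rm div}\,\bar g=\theta N\,{\rm av}|g|^2+\sum_{m\le k}\big(\theta N+2(1-\theta)m\big)|p_m|^2-Nk(k+1).
$$

Since ${\rm div}\,\bar g=c(g)^\dagger-c(\bar g)$, the Cauchy–Schwarz inequality gives $|\langle{\rm div}\,\bar g\rangle|\le2\gamma(N\langle H\rangle)^{1/2}\lesssim NK\gamma$. Also $\Gamma/N=\langle{\rm av}\,g\rangle\le\gamma$. Hence $\theta\gamma^2+\theta\Gamma\le k(k+1)+C(K+k)\gamma$. ∎

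### 4.2 Time evolution of a density mode

On operators we use the inner product $(F,G)=\frac12\langle F^\dagger G+GF^\dagger\rangle$, with norm $\|\cdot\|$. The map $\mathcal L=[H,\cdot]$ is self-adjoint for it. In the eigenbasis of $H$ one checks that

$$
\big(\tanh(\tau\mathcal L/2)F,G\big)=\tfrac12\langle[F^\dagger,G]\rangle. \tag{11}
$$

Let $N\sigma_k(dx)$ be the spectral measure of $\mathcal L/\omega_k$ in the vector $p_k$. The measure $\sigma_k$ has mass $S_N(k)$ and is even by time reversal. The $f$-sum rule, $\langle[p_{-k},\mathcal Lp_k]\rangle=2Nk^2$, says that

$$
\nu_k(dx)=\frac{\omega_k}{k^2}\,x\tanh(y_kx)\,\sigma_k(dx)
$$

is a probability measure.

**Lemma 4.** *For $1\le k\le K$, we have $\int|x|\,d\nu_k=1+O(\delta^2)$ and $\int(|x|-1)^2d\nu_k=O(\delta^2)$.*

*Proof.* Enlarge the Hilbert space to functions symmetric only in $z_2,\dots,z_N$, and multiply squared norms by $N$. Let $\iota$ be the inclusion, $P_{ij}$ the transpositions and $X$ multiplication by $z_1$. Then $\iota^\dagger\iota=N$, $\iota\iota^\dagger=1+\sum_{j>1}P_{1j}$ and $p_k=\iota^\dagger X^k\iota$. Define

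$$
D=A_1+\frac\theta2\sum_{j>1}\kappa_{1j}(1-P_{1j}),
$$

$$
\tilde H=\sum_jA_j^2+\theta\sum_{i<j}\Big[\kappa_{ij}(A_i-A_j)-\frac{2z_iz_j(1-P_{ij})}{(z_i-z_j)^2}\Big].
$$

We use the standard facts [14] that $D$ and $\tilde H$ are self-adjoint with Laurent polynomial eigenbases, and that $\tilde H$ commutes with $D$ and with permutations. Also $\tilde H\iota=\iota H$. Thus $B=2D+\theta\iota\iota^\dagger+1-\theta$ commutes with $\tilde H$. Direct computation gives

$$
X^{-1}\tilde HX=\tilde H+B,\qquad X^{-1}BX=B+2(1-\theta)+2\theta X^{-1}\iota\iota^\dagger X,\qquad [B,p_{-k}]=-2kX^{-k}. \tag{12}
$$

By the first identity, for real $\xi$,

$$
p_k(\xi):=e^{i\xi\mathcal L/\omega_k}p_k=\iota^\dagger\big(Xe^{i\xi B/\omega_k}\big)^k\iota .
$$

The function $p_{-k}$ commutes with $X$ and $\iota$. Put $B_j=X^{-j}BX^j$. The third identity and Duhamel's formula give

$$
[p_k(\xi),p_{-k}]=-\frac{2ik\xi}{\omega_k}\int_0^k\iota^\dagger\,W(0,a-k)\,W(a,0)\,\iota\;da. \tag{13}
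$$

Here $W(a',a)$ is the ordered exponential of $(i\xi/\omega_k)\int_a^{a'}B_{\lfloor j\rfloor}\,dj$, with larger $j$ to the left.

Let $\omega_j'=\omega_{j+1}-\omega_j$. Iterating the second identity in (12), we get for $j\ge0$

$$
B_j\iota=\big(\omega_j'+2A_1+2\theta g_1^{(j)}\big)\iota,\qquad
B_{-j-1}\iota=\big(-\omega_j'+2A_1-2\theta\bar g_1^{(j)}\big)\iota .
$$

Set $Y_j=B_j-\omega'_j$ and $Y_{-j-1}=B_{-j-1}+\omega_j'$. We measure maps into the enlarged space by the norm $(\langle F^\dagger F\rangle/N)^{1/2}$. In this norm $\iota$ has length one, and left multiplication by a unitary operator is an isometry. By Lemma 3, $Y_j\iota$ has length $O(K)$ for $-K\le j<K$. The mean momentum vanishes, so $\langle\iota^\dagger Y_j\iota\rangle/N$ is real and $O(K^2/N)$.

The scalars $\pm\omega_j'$ contribute exactly the phase $e^{i\xi(2a/k-1)}$ to (13). What remains is a product $W'$ of exponentials of the $Y_j$, of total duration $k|\xi|/\omega_k\asymp|\xi|/N$. By telescoping, any partial product or its adjoint moves $\iota$ by $O(\delta|\xi|)$. Telescoping once more,

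$$
\langle\iota^\dagger W'\iota\rangle/N=1+i\xi\,m+O(\delta^2\xi^2),\qquad m\text{ real},\quad m=O(\delta^2).
$$

By (11), the average of the left side of (13) is $-2iN\int\tanh(y_kx)\sin(\xi x)\,d\sigma_k$. Divide by $-2iNk^2\xi/\omega_k$ and take real parts. Since $|\sin(\xi(2a/k-1))|\le|\xi|$, we obtain

$$
\int\frac{\sin\xi x}{\xi x}\,\nu_k(dx)=\frac{\sin\xi}{\xi}+O(\delta^2\xi^2)\qquad(\xi\in\mathbb R).
$$

Letting $\xi\to0$ gives $\int x^2d\nu_k=1+O(\delta^2)$. For fixed even $\phi\in C_c^\infty$, the sine transform of $x\phi(x)$ gives $\int\phi\,d\nu_k=\phi(1)+O(\delta^2)$. Choose such a $\phi$ with $\phi\le|x|$ and $\phi(1)=1$. Then $(|x|-1)^2\le x^2+1-2\phi$, and both claims follow. ∎

By Lemma 4 and Taylor's formula at $|x|=1$, we can integrate even functions of at most quadratic growth against $\nu_k$. Put $Z_k=\sigma_k(|x|<\frac12)$ and $J_k=\mathcal L\tanh(\tau\mathcal L/2)p_k$. We obtain

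$$
S_N(k)=Z_k+S_*(k/N)\big(1+O(\delta^2)\big), \tag{14}
$$

$$
\|\tanh(\tau\mathcal L/2)p_k\|^2=\frac{Nk^2}{\omega_k}\tanh y_k\,\big(1+O(\delta^2h^{-\varepsilon})\big), \tag{15}
$$

$$
\|J_k\|^2=Nk^2\omega_k\tanh y_k\,\big(1+O(\delta^2)\big). \tag{16}
$$

The three integrands are $\mathbf 1_{|x|\ge1/2}\coth(y_kx)/x$, $\tanh(y_kx)/x$ and $x\tanh(y_kx)$. Divided by their values at $1$, they have uniformly bounded first and second derivatives on $x\ge\frac12$. On $[0,\frac12]$ the second is then at most $1+y_k$, and the others are at most $1$.

Since $S_*\lesssim\delta$ for $t\le\delta$, Theorem 1 will follow from (14) once we prove

$$
\sum_{k\le K}Z_k\lesssim N\delta^4h^{-\varepsilon}. \tag{17}
$$

### 4.3 A lower bound for the energy

We want to decompose $H$ into modes. The fields $z^n$ are far from orthonormal when the density is locally far from uniform. We correct them with the Schur function of the configuration, a standard tool for measures on the circle [15].

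Let $q_n=p_n/N$ for $n\in\mathbb Z$. For $|w|<1$ define

$$
q(w)=\sum_{n\ge1}q_nw^n,\qquad s(w)=\frac q{1+q}=\sum_{n\ge1}s_nw^n,\qquad
u(w)=\frac{1-s(w)}{1-wz}-1=\sum_{n\ge1}u_nw^n .
$$

From now on $u_n$ is a field, and $u_{n,j}$ are its components. Since ${\rm Re}\,q>-\frac12$, we have $|s|\le1$ and $|1+q|\ge\frac12$. Partial fractions give

$$
{\rm av}\,u_n=0,\qquad {\rm av}\,u(w)\overline{u(w')}=\frac{w\bar w'-s(w)\overline{s(w')}}{1-w\bar w'},\qquad {\rm av}\,u_nu_m=s_{n+m}. \tag{18}
$$

The second kernel is that of the identity matrix minus a positive kernel. So the Gram matrix of $u_1,\dots,u_K,\bar u_1,\dots,\bar u_K$ is at most $1+\mathbf M$, where

$$
\mathbf M=\begin{pmatrix}0&M\\ \bar M&0\end{pmatrix},\qquad M_{nm}=s_{n+m}.
$$

The Gram matrix is nonnegative and the spectrum of $\mathbf M$ is symmetric. Hence $\|M\|\le1$.

Given a wave function $\psi$, let $\mathbf c\in\mathbb C^{2K}$ have the entries $c(u_n)\psi$ and $c(\bar u_n)\psi$. At each configuration and for every vector $\alpha$,

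$$
N\sum_j|A_j\psi|^2\ge2\,{\rm Re}\,\alpha^*\mathbf c-\alpha^*(1+\mathbf M)\alpha .
$$

Take $\alpha=(1-\mathbf M+\mathbf M^2/2)\mathbf c$. Because $(1+x)(1-x+x^2/2)\le1$ on $[-1,1]$, the right side is at least

$$
\mathbf c^*(1-\mathbf M+\mathbf M^2/2)\mathbf c=|(1-\mathbf M/2)\mathbf c|^2+\tfrac14|\mathbf M\mathbf c|^2 .
$$

Write $\mathcal E(u)=\langle c(u)^\dagger c(u)\rangle$, which equals $\mathcal E(\bar u)$, and put $v_n=\sum_{m\le K}s_{n+m}\bar u_m$. Averaging, we find

$$
\tfrac12N\langle H\rangle\ge\sum_{n\le K}\Big[\mathcal E\big(u_n-\tfrac12v_n\big)+\tfrac14\mathcal E(v_n)\Big]. \tag{19}
$$

### 4.4 Estimates for the fields

A dot denotes $w\partial_w$, and $\nabla_j=NA_j$. By (10),

$$
{\rm div}\,(1-wz)^{-1}=\theta N^2q(1+q)+(1-\theta)N\dot q .
$$

Also ${\rm av}(1-wz)^{-2}=1+q+\dot q$. The product rule now gives

$$
{\rm div}\,u(w)=\theta N^2d(w)-\tfrac12(1-s)^2(\dot q+\ddot q), \tag{20}
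$$

where the coefficients of $d(w)$ are

$$
d_n=q_n+(a_n-1)[\log(1+q)]_n,\qquad a_n=\frac{\omega_n}{\theta Nn}.
$$

We have $a_n=1+O(\delta)$ for $n\le2K$. Finally, let $\rho_n=\sum_{m\le K}s_{n+m}\bar d_m$.

**Lemma 5.** *With $1\le n\le K$ throughout:*

*(i) $\sum_n\langle|{\rm div}\,u_n-\theta N^2d_n|^2+|{\rm div}\,v_n+\theta N^2\rho_n|^2\rangle\lesssim K^4\delta^2$, and $\sum_n\langle|d_n-a_nq_n|^2\rangle\lesssim\delta^4$.*

*(ii) $\langle{\rm av}\,u_nz^{-n}\rangle-1$, $\langle{\rm av}\,v_nz^{-n}\rangle$, $\langle{\rm av}|u_n-z^n|^2\rangle$ and $\langle{\rm av}|v_n|^2\rangle$ are all $O(\delta^2)$.*

*(iii) $\langle c(z^{-n})[d_n]\rangle=na_n+O(K\delta^2)$, and $\langle c(z^{-n})[\rho_n]\rangle=O(K\delta^2)$.*

*(iv) $\sum_n\langle{\rm av}|\nabla(d_n-a_nq_n)|^2+{\rm av}|\nabla\rho_n|^2\rangle\lesssim K^3\delta^2$.*

*Proof.* Let $|F|_*$ be the $\ell^2$ norm of the coefficients of degree at most $2K$ of a power series $F$. Multiplication by a bounded analytic function increases this norm at most by its supremum. A dot increases it at most by $2K$.

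The functions $1-s$ and $\log(1+q)/q$ are bounded. For any derivation $\partial$ in the particle positions, $\partial s=(1-s)^2\partial q$ and $\partial\log(1+q)=(1-s)\partial q$. Therefore

$$
|s|_*+|d|_*\lesssim|q|_*,\qquad |\partial s|_*+|\partial d|_*\lesssim|\partial q|_* .
$$

By Lemma 3, $\sum_{m=1}^{3K}\langle|q_m|^2\rangle\lesssim\delta^2$.

(i) The claims about $u_n$ and $d_n$ follow from (20). Next,

$$
{\rm div}\,v_n=-\sum_ms_{n+m}\overline{{\rm div}\,u_m}+\sum_mc(\bar u_m)[s_{n+m}].
$$

The first sum is handled by (20) and $\|M\|\le1$. For the second, the definition of $u$ gives $\nabla_js=(1-s)\dot u_j+(1+u_j)\dot s$, where $u_j$ is the $j$th component of $u(w)$. With (18) this yields

$$
c(\bar u_m)[s]=(1-s)\dot G+G\dot s,\qquad G=w^m-\gamma,\qquad \gamma=s(w)\sum_{l\le m}\bar s_lw^{m-l}.
$$

Here $|\gamma|_*\le|s|_*$. Writing $\gamma\dot s=w\partial_w(s\gamma)-s\dot\gamma$, we get $|c(\bar u_m)[s]-mw^m|_*\lesssim K|s|_*$. The term $mw^m$ does not affect the coefficient of degree $n+m$. Summing over $m$, the second sum has $\ell^2$ norm $O(K^2|s|_*)$ in $n$.

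(ii) We have $u_n=z^n-\sum_{l\le n}s_lz^{n-l}$, so ${\rm av}\,u_nz^{-n}=1-\sum_{l\le n}s_l\bar q_l$. Together with ${\rm av}|u_n|^2\le1$, this proves both claims about $u_n$.

The bound on the Gram matrix gives ${\rm av}|v_n|^2\le|s|_*^2$. Finally, ${\rm av}\,v_nz^{-n}=\sum_ms_{n+m}\overline{{\rm av}\,u_mz^n}$, and ${\rm av}\,u_mz^n$ is the $m$th coefficient of $(1-s)\sum_{l\ge0}q_{n+l}w^l$. Apply the Cauchy–Schwarz inequality.

(iii) Since $c(z^l)[q_m]=mq_{m+l}$, we can write $c(z^{-n})[q]=nw^n+\chi$. Both $\langle|\chi|_*^2\rangle$ and $\langle|c(z^n)[q]|_*^2\rangle$ are $O(K^2\delta^2)$. Then $c(z^{-n})[d_n]=na_n-(a_n-1)[s\chi]_n$, which gives the first claim. Further,

$$
c(z^{-n})[\rho_n]=\sum_mc(z^{-n})[s_{n+m}]\,\bar d_m-\sum_ms_{n+m}\,\overline{c(z^n)[d_m]} .
$$

The coefficients of $c(z^{-n})[s]=(1-s)^2(nw^n+\chi)$ with degrees in $(n,2K]$ have norm $O(K|s|_*+|\chi|_*)$. The Cauchy–Schwarz inequality bounds both sums.

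(iv) Since $\nabla_jq_m=mz_j^m$, we have $|\nabla_jq|_*^2\lesssim K^3$. The factor $a_n-1=O(\delta)$ then proves the first bound. By the same estimate and $\|M\|\le1$, only two terms of $\nabla_j\rho_n$ remain:

$$
\sum_m(\nabla_js_{n+m})\,\bar d_m\qquad\text{and}\qquad\sum_ms_{n+m}\,mz_j^{-m}.
$$

Up to bounded factors, these are the $n$th Fourier coefficients on the circle $|w|=1-1/K$ of

$$
\nabla_js(w)\sum_{m\le K}\bar d_mw^{-m}\qquad\text{and}\qquad s(w)\sum_{m\le K}m(wz_j)^{-m}.
$$

On this circle,

$$
{\rm av}|1-wz|^{-2}=\frac{1+2\,{\rm Re}\,q}{1-|w|^2}\lesssim K|1+q|,\qquad
{\rm av}|\nabla s|^2\le\frac{{\rm av}|1-wz|^{-4}}{|1+q|^4}\lesssim K^3 .
$$

By Parseval's identity the first term contributes $O(K^3|d|_*^2)$.

Summation by parts gives $|\sum_{m\le K}m(wz_j)^{-m}|\lesssim K/|1-wz_j|$. So the second term contributes at most a constant times $K^3$ times the circular mean of $|s|^2|1+q|\le2|q|^2$. The thermal average of that mean is $O(\delta^2)$, by Lemma 3 used for all $k$. ∎

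### 4.5 Comparison with the exact energy

Put $\Pi(u)=c(u)+\frac12{\rm div}\,u$, so that $\Pi(u)^\dagger=\Pi(\bar u)$. Transposition, $F\mapsto\overline{F^\dagger}$, preserves thermal averages, fixes functions and changes the sign of $\Pi(u)$. For a symmetric function $P$ it follows that $\langle\bar P\,\Pi\rangle=\frac12\langle[\bar P,\Pi]\rangle$ and $\langle\Pi^\dagger\Pi\rangle=\|\Pi\|^2$. Hence

$$
\big\langle(\Pi-\tfrac12P)^\dagger(\Pi-\tfrac12P)\big\rangle=\|\Pi(u)\|^2+\tfrac14\|P\|^2-\tfrac12{\rm Re}\,\langle{\rm av}\,u\,\overline{\nabla P}\rangle . \tag{21}
$$

For $P={\rm div}\,u$ this is $\mathcal E(u)$.

The right side of (19) is $O(N^4\delta^2)$. By Lemma 5(i) and the triangle inequality, we may therefore replace its terms by (21), at a total cost $O(N^4\delta^4)$, with the following choices:

- for $U_n=u_n-\frac12v_n$, take $P_n=\theta N^2(d_n+\frac12\rho_n)$;
- for $v_n$, take $P=-\theta N^2\rho_n$.

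We now treat the three terms of (21), beginning with the last. Split off $z^n$ from $U_n$ and $(\omega_n/n)p_n$ from $P_n$. Parts (ii), (iii) and (iv) of Lemma 5 give

$$
\sum_{n\le K}\langle{\rm av}\,U_n\overline{\nabla P_n}\rangle=N\sum_{n\le K}\omega_n+O(N^4\delta^4).
$$

By (ii) and (iv), the corresponding sum for the $v_n$ is $O(N^4\delta^4)$.

For the first term, (11) and Lemma 5(ii) give

$$
\big(\tanh(\tau\mathcal L/2)p_n,\Pi(U_n)\big)=\tfrac12nN\langle{\rm av}\,U_nz^{-n}\rangle=\tfrac12nN\big(1+O(\delta^2)\big).
$$

By the Cauchy–Schwarz inequality and (15),

$$
\|\Pi(U_n)\|^2\ge\tfrac14N\omega_n\coth y_n\,\big(1-O(\delta^2h^{-\varepsilon})\big).
$$

For $v_n$ we drop this nonnegative term.

For the second term, note that $\mathcal Lp_n=2n\Pi(z^n)$. Then (11) and Lemma 5(iii) give

$$
(J_n,P_n)=n\langle c(z^{-n})[P_n]\rangle=nN\omega_n\big(1+O(\delta^2K/n)\big).
$$

Let $\alpha_n=\coth(y_n)/n$ for $n\ge\delta^2K$, and $\alpha_n=0$ otherwise. With (16), in both cases,

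$$
\|P_n\|^2=\|P_n-\alpha_nJ_n\|^2+N\omega_n\coth y_n\,\big(1+O(\min(1,\delta^2K/n))\big).
$$

We have $N\omega_n\coth y_n\lesssim N^2K$ and $\sum_{n\le K}\min(1,\delta^2K/n)\lesssim\delta^2K\log(1/\delta)$. Collecting terms in (19),

$$
\tfrac12N\langle H\rangle\ge\sum_{n\le K}\Big[\frac{N\omega_n}{e^{\tau\omega_n}-1}+\tfrac14\|P_n-\alpha_nJ_n\|^2+\frac{\theta^2N^4}{16}\|\rho_n\|^2\Big]-O(N^4\delta^4h^{-\varepsilon}).
$$

By (6), the Bose terms already equal the left side up to $O(N^4h^4)$. The other two sums are therefore $O(N^4\delta^4h^{-\varepsilon})$. With the second estimate of Lemma 5(i), this gives

$$
\sum_{n\le K}\Big\|\frac{\omega_n}np_n-\alpha_nJ_n\Big\|^2\lesssim N^4\delta^4h^{-\varepsilon}.
$$

The $n$th term equals

$$
N\Big(\frac{\omega_n}{n}\Big)^2\int\big(1-n\alpha_nx\tanh(y_nx)\big)^2\,\sigma_n(dx).
$$

The integrand is at least $\frac14$ for $|x|<\frac12$, so this term is at least a constant times $N^3Z_n$. This proves (17), and with it Theorem 1. ∎

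## 5. Level repulsion

At $\beta=1$ there is an independent test at short distances, valid at every temperature. In this case $b=8/h$, and the functions of section 2.1 are

$$
\Lambda(E)=2\,{\rm arsinh}(e^{-E}/2),\qquad n(E)=\frac2{\sqrt{1+4e^{2E}}}.
$$

**Theorem 6.** *Let $\beta=1$ and $h>0$. Put $E=b(p^2-\mu)$, with $\mu$ fixed by $\int n\,dp=1$. Then*

$$
\lim_{N\to\infty}R_N'(0^+)=\frac{\pi^2h}4\int_{\mathbb R}n(E)\Lambda(E)\,dp .
$$

*As $h\to0$ this equals $\frac{\pi^2}6\big(1+T^2-3\zeta(3)h^3+O(h^4)\big)$.*

*Proof.* We use the Hellmann–Feynman formula, as is done for the contact of a Bose gas [16]. Let $\psi$ be a normalized Jack polynomial, and let $\partial$ be the gradient in the angles. Since $H|\psi|^2=2E_\lambda|\psi|^2-2|\partial\psi|^2$,

$$
\partial_\theta E_\lambda=2\int\big(|\partial\psi|^2-E_\lambda|\psi|^2\big)\log|\Delta|\;|\Delta|^{2\theta}dx
=-\int\partial\log|\Delta|\cdot\partial|\psi|^2\;|\Delta|^{2\theta}dx .
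$$

At $\theta=\frac12$ the right side is $\int|\psi|^2\,\partial^2|\Delta|\,dx$, with the Laplacian taken in the sense of distributions. Away from collisions, $|\Delta|$ is a free-fermion ground state up to a phase. Including its kinks, with $\delta_{\rm D}$ the Dirac function,

$$
\partial^2|\Delta|=-\frac{N(N^2-1)}{12}|\Delta|+4\sum_{i<j}\delta_{\rm D}(x_i-x_j)\frac{|\Delta|}{|x_i-x_j|}.
$$

The integral of the last sum against $|\psi|^2$ is the slope at zero of the density of pair separations. By (2), this slope equals $\frac14\sum_{i<j}(\ell_i-\ell_j)$. Unfolding and averaging, we obtain the exact relation

$$
R_N'(0^+)=\frac{2\pi^2}{N^3}\Big\langle\sum_{i<j}(\ell_i-\ell_j)\Big\rangle .
$$

By convexity in $\theta$, the right side converges to $2\pi^2(\theta/6-\partial_\theta f/b)$. The definition of $\Lambda$ gives $\partial_\theta\Lambda=-n\Lambda$. So (4) yields the integral formula, and (5) yields its expansion. ∎

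Formula (1) has slope $\frac{\pi^2}6(1+T^2)\tanh(\pi/2T)$. It reproduces the $h^2$ term and misses the $h^3$ term.

The two calculations also check each other. Theorem 6 amounts to the shift $T^2\to T^2-3\zeta(3)h^3$. For small $Tr$, this shift changes $-T^2/\sinh^2\pi Tr$ by $-\zeta(3)h^3$. That is exactly the value $\frac14h^3\Phi(0)$ in (9).

## 6. Conclusions

We have found the long-wavelength form factor of the C-S gas on a ring one order beyond conformal field theory, for every $\beta>0$ and small $h$. At $\beta=1$ the error of the Kravtsov–Tsvelik formula at distances of order $1/h$ is exactly of order $h^3$.

For $\beta\ne2$ the correction has an inverse-square tail and produces a logarithm in the number variance. A test of critical statistics that requires this logarithm to vanish therefore relies on a property of the approximation (1), which the gas itself does not have.

The tail and the logarithm are established after smoothing, at distances $h^{-1-\eta}$ with $0<\eta<1/2$. We expect them to persist at all larger distances and higher temperatures, but we have not proved this. Theorem 6 holds for all $h$, with $r\to0$ taken before $N\to\infty$.

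## References

[1] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E 54 (1996) 3221.

[2] M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. 73 (1994) 1497.

[3] A. M. García-García and J. J. M. Verbaarschot, *Critical statistics in quantum chaos and Calogero-Sutherland model at finite temperature*, cond-mat/0204151.

[4] V. E. Kravtsov and A. M. Tsvelik, Phys. Rev. B 62 (2000) 9888, cond-mat/0002120.

[5] D. Sen and R. K. Bhaduri, Ann. Phys. 260 (1997) 203, cond-mat/9702152.

[6] A. G. Abanov and P. B. Wiegmann, Phys. Rev. Lett. 95 (2005) 076402.

[7] P. J. Forrester, B. Jancovici and D. S. McAnally, J. Stat. Phys. 102 (2001) 737; M. Pustilnik, Phys. Rev. Lett. 97 (2006) 036404.

[8] V. E. Kravtsov, O. Yevtushenko and E. Cuevas, cond-mat/0510378.

[9] G. Benfatto, Ch. Gruber and Ph. A. Martin, Helv. Phys. Acta 57 (1984) 63.

[10] P. Gérard, *An explicit formula for the Benjamin–Ono equation*, arXiv:2212.03139.

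[11] M. Nazarov and E. Sklyanin, SIGMA 9 (2013) 078.

[12] B. Sutherland, J. Math. Phys. 12 (1971) 251; Phys. Rev. A 5 (1972) 1372; P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010).

[13] S. B. Isakov, D. P. Arovas, J. Myrheim and A. P. Polychronakos, Phys. Lett. A 212 (1996) 299.

[14] G. J. Heckman, Invent. Math. 103 (1991) 341; A. P. Polychronakos, Phys. Rev. Lett. 69 (1992) 703; D. Bernard, M. Gaudin, F. D. M. Haldane and V. Pasquier, J. Phys. A 26 (1993) 5219.

[15] B. Simon, *Orthogonal Polynomials on the Unit Circle* (AMS, 2005).

[16] D. M. Gangardt and G. V. Shlyapnikov, Phys. Rev. Lett. 90 (2003) 010401.
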